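# The Impact of Unequal Bases in Exponential Bottleneck Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exponential bottleneck game each player picks a path and pays $\sum_e 2^{C_e}$ over its edges, where $C_e$ is the congestion of edge $e$. The social cost is the maximum congestion. The price of anarchy is logarithmic in the number of edges $|E|$, and this stays true when 2 is replaced by any fixed base greater than 1. We ask whether the players must agree on the base, and we show that they must.

Let the bases lie in $[a,b]$ for fixed $1<a<b$, and let $r=\log_a b$. Among games that have pure Nash equilibria, the worst-case pure price of anarchy and price of stability are both $\Theta(|E|^{(r-1)/(2r)})$. If allowed paths have length at most $L$, the pure price of anarchy is $O(L^{(r-1)/(r+1)}+\log|E|)$, and this exponent is optimal. Mixed equilibria can be far worse. For any two distinct bases there are games, with constant optimal congestion and at most two allowed paths per player, in which *every* mixed Nash equilibrium has expected congestion $\Omega(|E|)$. The hidden constants depend on $a$ and $b$.

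## I. Introduction

We consider networks in which each packet is routed by a selfish player along a single path. In a *bottleneck game* the outcome is judged by $C$, the largest number of paths that share an edge. This quantity limits how fast packets can be delivered and how long a wireless network survives [3]. The *price of anarchy* ($PoA$) [17] compares the worst equilibrium value of $C$ with the optimum $C^*$. The *price of stability* ($PoS$) does the same for the best equilibrium.

If players care only about the worst edge on their own path, the price of anarchy can be proportional to the size of the network [4]. Kannan and Busch [1] proposed that each player should instead minimize $\sum_e 2^{C_e}$ over its path. They obtained $PoA=O(\log L\cdot\log|E|)$, and later a logarithmic bound [2].

The number 2 looks immaterial, since every fixed base greater than 1 gives a logarithmic bound. However, independent players need not pick the *same* base. They may run different software or count congestion in different units. A player that adds a ten percent safety margin to every congestion reading is using base $2^{1.1}$. It is therefore natural to ask whether populations that are efficient separately remain efficient when they share a network.

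They do not. The base is an exchange rate between congestion and length: for a player with base $z$, one edge with $h$ extra units of congestion is worth $z^h$ ordinary edges. Players with a small base crowd onto short congested paths, while players with a large base avoid those paths by long detours. The detours can load exactly the edges that the first group ought to use, so that each group keeps the other in the wrong place.

### A. Contributions

We let player $i$ pay $\sum_{e\in p_i}z_i^{C_e}$, with its own base $z_i\in[a,b]$, where $1<a<b$ are fixed. Throughout the paper,

$$r=\log_a b,\qquad c=\frac{r-1}{r+1},\qquad \mu=\frac{c}{1+c}=\frac{r-1}{2r}.$$

For example, bases 2 and 4 give $c=1/3$ and $\mu=1/4$.

**Pure equilibria.** These need not exist. Among games where they do, the worst cases are

$$PoA=\Theta(|E|^{\mu}),\qquad PoS=\Theta(|E|^{\mu}).$$

We also prove $PoA\le bL^c+\log_a|E|$, and show that the exponent $c$ cannot be lowered.

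**Mixed equilibria.** The exponent $\mu$ tends to 0 as the bases approach each other. Our main result is that mixed equilibria have no such continuity. For *any* $a<b$ there are games with $C^*=O(1)$ in which every mixed equilibrium has

$$\mathbb E[C]=\Omega(|E|).$$

Every routing satisfies $C\le C^*|E|$, so in these games the best equilibrium is within a constant factor of the worst routing. With a common base, every mixed equilibrium is within a factor $O(\log|E|)$ of optimal.

**Other cost functions.** Changing the shape of the cost does not help. For every positive nondecreasing function $f$, applied uniformly to all edges, a population split between $f$ and $f^r$ can have pure price of anarchy $\Omega(|E|^\mu)$.

All lower bounds use just two types of players. The lower bound $PoA=\Omega(|E|^\mu)$ for exponential costs holds on undirected graphs of maximum degree 4 with every path allowed. The other lower bounds restrict each player to at most two paths, as the model of [1] permits.

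### B. Related Work

Games in which a player pays for its worst edge were studied by Banner and Orda [3] and by Busch and Magdon-Ismail [4], who proved $PoA=O(L+\log|V|)$. Our work is closest to [1], [2], where all players share one exponential function. A shared polynomial of degree $d$ gives $PoA=\Theta(|E|^{1/(d+1)})$ [5]. Superpolynomial costs under the total-cost objective are treated in [6].

Exponential edge weights were used earlier for online routing by Aspnes et al. [7]. Our Lemma IV.1 and Observation IV.2 combine that idea with the standard summation of equilibrium inequalities [8], and we do not claim them as new.

Player-specific costs go back to Milchtaich [9]. Gairing, Monien and Tiemann [10] study existence and the price of anarchy for player-specific affine latencies. Harks and Klimm [11] show that weighted games with exponential costs are guaranteed pure equilibria only if the *resources* share a growth rate. Feldotto, Leder and Skopalik [12] study games that combine additive and bottleneck objectives.

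The closest question to ours is that of Meir and Parkes [13], who bound the total latency in nonatomic games with diversely biased agents. Their pessimistic agents multiply the load by a private factor, which for exponential costs is a change of base. Cole, Lianeas and Nikolova [14] determine when diverse preferences can hurt in nonatomic routing. The fact that a larger base means greater aversion to risk, which we use in Lemma V.4, is classical [15]. To our knowledge, the maximum congestion under player-specific bases has not been studied.

### Outline of Paper

Section II fixes the model. Section III gives a small game without pure equilibria, which later serves as a building block. Section IV determines the pure price of anarchy. Section V treats the price of stability, first pure and then mixed. Section VI lists open questions.

## II. Definitions

### A. Path Routings

Let $G=(V,E)$ be an undirected graph with $N$ players. Player $i$ has a source, a different destination, and a *strategy set* $\mathcal P_i$ of simple paths between them. The greatest length of a path in any strategy set is $L$.

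A *routing* $\mathbf p=[p_1,\dots,p_N]$ selects $p_i\in\mathcal P_i$ for every $i$. The *congestion* $C_e$ is the number of selected paths through $e$, and $C=\max_e C_e$. We fix a routing $\mathbf p^*$ that minimizes $C$ and call its value $C^*$. Each $p_i^*$ contains an edge, so every routing satisfies

$$C\le N\le C^*|E|. \tag{1}$$

### B. Routing Games

Player $i$ has a *base* $z_i>1$ and cost $pc_i=\sum_{e\in p_i}z_i^{C_e}$. In an *$[a,b]$-game* all bases lie in $[a,b]$. In an *$\{a,b\}$-game* every base equals $a$ or $b$. Hidden constants may depend on $a$ and $b$.

A *Nash-routing* is a routing in which no player can lower its cost by changing its path. A change of path adds at most 1 to any congestion, so in a Nash-routing

$$\sum_{e\in p_i}z_i^{C_e}\le\sum_{e\in p_i^*}z_i^{C_e+1}\qquad\text{for all } i. \tag{2}$$

For a game that has Nash-routings, $PoA$ and $PoS$ are the largest and smallest values of $C/C^*$ over them.

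In a *mixed equilibrium* the players choose paths independently at random, and every path used with positive probability minimizes its player's expected cost. The social cost is then $\mathbb E[C]$. Every finite game has a mixed equilibrium [16], and Nash-routings are a special case.

### C. Line Games

Most of our examples are easiest to describe on a single path, which we call the *line*. In a *line game* each player has one or two strategies, and each strategy is a nonempty union of intervals of edges of the line. Congestions and costs are defined as above.

**Lemma II.1.** *Consider a line game with $n$ edges and $N$ players, in which each strategy consists of at most $k$ intervals. It can be realized as a routing game with at most $n+4(k+1)N$ edges, with the same value of $C$ in every profile and the same pure and mixed equilibria. Each path has $2(k+1)$ more edges than the strategy it represents.*

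*Proof:* Give every player a new source and destination. For each strategy, list its maximal intervals from left to right. They are vertex-disjoint. Link the source, the intervals and the destination in this order by new private paths, each with at least two edges and with $2(k+1)$ edges in total. The result is a simple path.

A private edge has congestion 1 whenever it is used. Hence $C$ is unchanged, and each player's cost grows by an amount that does not depend on the profile. ∎

The proof works equally well if $z_i^{C_e}$ is replaced by any player-specific function of $C_e$.

## III. Games with Two Bases and their Stability

With a common base, $\sum_e z^{C_e}$ is a potential and Nash-routings exist, as shown in [1] for $z=2$. Any disagreement about the base destroys this guarantee.

Fix positive integers $\kappa_0,\kappa_1$ with $a<\kappa_0/\kappa_1<b$. The *gadget* is a line game on four consecutive intervals $G_{00},G_{01},G_{10},G_{11}$. The intervals $G_{01}$ and $G_{10}$ have $\kappa_0$ edges each. The intervals $G_{00}$ and $G_{11}$ have $\kappa_1$ edges each, and each is the only strategy of one base-$a$ player. There are two more players:

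- The *leader* has base $a$. Its strategy $\sigma\in\{0,1\}$ is $G_{\sigma0}\cup G_{\sigma1}$.
- The *partner* has base $b$. Its strategy $\tau\in\{0,1\}$ is $G_{0\tau}\cup G_{1\tau}$.

Put $\eta=a(a-1)(\kappa_0-\kappa_1a)>0$.

**Lemma III.1.** *The costs of the leader and the partner depend only on whether $\sigma=\tau$. The leader pays $\eta$ less when $\sigma=\tau$. The partner pays strictly less when $\sigma\ne\tau$.*

*Proof:* Take either player and let $z$ be its base. It pays $\kappa_1z^3+\kappa_0z$ if $\sigma=\tau$, and $\kappa_1z^2+\kappa_0z^2$ otherwise. The difference is $z(z-1)(\kappa_1z-\kappa_0)$, which equals $-\eta$ at $z=a$ and is positive at $z=b$. ∎

The two players are thus playing matching pennies, and Lemma II.1 gives:

**Observation III.2.** *For all $1<a<b$, some $\{a,b\}$-game has no Nash-routing.*

## IV. Price of Anarchy

We first bound the price of anarchy in terms of $L$, then in terms of $|E|$, and then show that both exponents are tight. We begin with an averaging lemma.

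**Lemma IV.1.** *Let $g>1$. If a random routing satisfies $\mathbb E\sum_e C_e\,g^{C_e}\le B\cdot\mathbb E\sum_e g^{C_e}$, then $\mathbb E[C]\le B+\log_g|E|$.*

*Proof:* Let $W=g^{C_e}$ for an independent, uniformly random edge $e$. By convexity,

$$\mathbb E[W]\log_g\mathbb E[W]\le\mathbb E[W\log_gW]\le B\,\mathbb E[W].$$

So $\mathbb E[W]\le g^B$, and $g^{\mathbb E[C]}\le\mathbb E[g^C]\le|E|\,g^B$. ∎

In a mixed equilibrium, (2) holds in expectation. If all bases equal $a$, summing it over the players gives the hypothesis of the lemma with $g=a$ and $B=aC^*$. This yields our benchmark.

**Observation IV.2.** *If all players have base $a$, every mixed equilibrium satisfies $\mathbb E[C]\le aC^*+\log_a|E|$.*

When the bases differ, we translate every player's inequality to one intermediate base.

**Theorem IV.3.** *Every Nash-routing of an $[a,b]$-game satisfies $C\le bL^cC^*+\log_a|E|$.*

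*Proof:* Let $g=a^{1+c}=b^{1-c}$. For player $i$ write $g=z_i^\theta$, so that $|\theta-1|\le c$.

For any list of at most $L$ positive numbers $t_j$, the ratio $\sum_j t_j^\theta/(\sum_j t_j)^\theta$ lies between $1$ and $L^{1-\theta}$. Raising (2) to the power $\theta$ therefore gives

$$\sum_{e\in p_i}g^{C_e}\le L^{c}\sum_{e\in p_i^*}g^{C_e+1}.$$

Summing over the players, $\sum_eC_e\,g^{C_e}\le gL^cC^*\sum_eg^{C_e}$. Now apply Lemma IV.1 and use $a\le g\le b$. ∎

Substituting $L\le|E|$ gives the exponent $c$, which is larger than $\mu$. To do better, we set aside the few players whose optimal paths meet the most congested edges.

**Theorem IV.4.** *Every Nash-routing of an $[a,b]$-game satisfies $C/C^*=O(|E|^\mu)$.*

*Proof:* Write $m=|E|$ and $\gamma=C/C^*$, so that $\gamma\le m$ by (1). We may assume $\gamma\ge4$ and $C\ge2+4\log_am$, since otherwise $\gamma=O(1+\log m)$.

Let $k=\lfloor\gamma/4\rfloor$ and $Q=m/k\le8m/\gamma$. Let $T$ be a set of $k$ most congested edges, and let $\tau$ be the least congestion in $T$. Call player $i$ *free* if $p_i^*$ avoids $T$. At most $kC^*\le C/4$ players are not free, and all edges on the optimal path of a free player have congestion at most $\tau$.

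Some free player $i$ uses an edge of congestion $C$. By (2), $z_i^C\le m\,z_i^{\tau+1}$, and hence $\tau\ge C-1-\log_am$.

Put $q=\sqrt{ab}$, so that $a=q^{1-c}$ and $b=q^{1+c}$. Let $n_j$ be the number of edges with congestion at least $j$. Choose $\ell\in\{0,\dots,\tau\}$ to maximize $n_\ell q^\ell$. Since $k\le n_\tau\le n_\ell\le m$, we have

$$q^{\tau-\ell}\le Q,\qquad n_{\ell+j}\le n_\ell\,q^{-j},\qquad n_{\ell-j}\le n_\ell\min\{q^j,Q\}, \tag{3}$$

for $j\ge0$ and subscripts in $\{0,\dots,\tau\}$. In particular, $\ell\ge C-1-2\log_am\ge C/2$.

Each of the $n_\ell$ edges with congestion at least $\ell$ therefore carries at least $C/4$ free players. By (2), the number of these edges used by a free player $i$ is at most

$$z_i^{-\ell}\,pc_i\le b\sum_{e\in p_i^*}\max\{a^{C_e-\ell},\,b^{C_e-\ell}\}.$$

Summing over the free players,

$$\frac{n_\ell C}{4}\le bC^*\Big(\sum_{j=0}^{\tau-\ell}n_{\ell+j}\,b^j+\sum_{j=1}^{\ell}n_{\ell-j}\,a^{-j}\Big).$$

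Inserting (3) leaves two geometric series:

$$\gamma\le4b\Big(2\sum_{j\ge0:\ q^j\le Q}q^{cj}+Q\sum_{j:\ q^j>Q}q^{-(1-c)j}\Big)=O(Q^c).$$

Since $Q\le8m/\gamma$, we get $\gamma^{1+c}=O(m^c)$, that is, $\gamma=O(m^\mu)$. ∎

The matching example consists of two cycles through the same nodes, arranged so that neighbors on either cycle are far apart on the other.

**Theorem IV.5.** *For every odd $K\ge3$ there is an $\{a,b\}$-game with $O(K^{1/\mu})$ edges and $PoA\ge(K+1)/2$. Its graph has maximum degree 4, and every player may use every simple path between its endpoints.*

*Proof:* Let $n=2K+2$, so that $K^2\equiv1\pmod n$. Let $h$ be the least integer with $(b/a)^h\ge2K^2$, and let $m=\lceil Ka^h\rceil$. Then

$$Ka^h\le m,\qquad Km\le2K^2a^h\le b^h. \tag{4}$$

For each $i\in\mathbb Z_n$, join $i$ to $i+1$ by a *short edge*, and join $i$ to $i+K$ by a *chord*, which is a new path of $m$ edges. The short edges form a cycle on which $i$ and $i+K$ are $K$ steps apart. The chords form a second cycle on which $i$ and $i+1$ are $K$ chords apart. In both cases the other arc has $K+2$ steps.

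For each $i$ create three groups of $h$ players, routed as follows:

1. base $a$, from $i$ to $i+K$, along $K$ short edges;
2. base $a$, from $i$ to $i+1$, along one short edge;
3. base $b$, from $i$ to $i+1$, along $K$ chords.

Short edges have congestion $hK+h$ and chord edges have congestion $hK$. A deviating player sees at least these congestions on its new path.

A base-$a$ player pays at most $Ka^{hK+h}$. By (4) this is at most $ma^{hK}$, the cost of a single chord. Its only alternative without chords is the longer arc of short edges, so it is stable.

A base-$b$ player pays $Kmb^{hK}$. By (4) this is at most $b^{hK+h}$, the cost of a single short edge. Its only alternative without short edges is the longer arc of chords, so it too is stable.

Sending each group 1 along one chord, and all other players along one short edge, shows that $C^*\le2h$. Thus $PoA\ge(K+1)/2$. Finally, $b/a=a^{r-1}$ gives $a^h<a(2K^2)^{1/(r-1)}$, and so

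$$|E|=n(m+1)=O(K^{2+2/(r-1)})=O(K^{1/\mu}).\qquad∎$$

To match Theorem IV.3 we use many congestion levels in place of two.

**Theorem IV.6.** *For every integer $\lambda\ge a$ there is an $\{a,b\}$-game with $L=\lambda+4$, with $\lambda^{O(1)}$ edges, and with $PoA\ge\lambda^c/(5b)$.*

*Proof:* Let $d=\lfloor\log_a\lambda\rfloor$, $u=\lceil\log_b\lambda\rceil$, $K=\lambda+d+u$ and $g=a^{1+c}=b^{1-c}$. Then

$$g^d\ge\lambda^{1+c}/g,\qquad g^u\le g\lambda^{1-c}. \tag{5}$$

We build a line game with *levels* $\ell=0,\dots,d+u-1$. Level $\ell$ consists of $n_\ell=\lceil g^{d+u-\ell}\rceil$ *blocks*, and the blocks are disjoint intervals of $\lambda$ edges. Note that $n_\ell/n_{\ell'}\le2g^{\ell'-\ell}$.

- If $\ell\ge d$, each single edge of level $\ell$ is the first strategy of $K+\ell$ players with base $a$. Their second strategies are blocks of level $\ell-d$, assigned as evenly as possible over the whole level.
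- If $\ell<d$, each block of level $\ell$ is the first strategy of $K+\ell$ players with base $b$. Their second strategies are single edges of level $\ell+u$, again assigned as evenly as possible.

When all players use their first strategies, the edges of level $\ell$ have congestion $K+\ell$. This is a Nash-routing, because $a^{K+\ell}\le\lambda a^{K+\ell-d}$ and $\lambda b^{K+\ell}\le b^{K+\ell+u}$.

Now let all players use their second strategies. The players of level $\ell$ move to level $\ell+u$ modulo $d+u$, so each level receives players from exactly one level. In the two cases, the resulting congestion is at most the ceiling of

$$\frac{2K\lambda n_\ell}{n_{\ell-d}}\le4K\lambda g^{-d}\qquad\text{or}\qquad\frac{2Kn_\ell}{\lambda n_{\ell+u}}\le\frac{4Kg^u}{\lambda}.$$

By (5), $C^*\le\lceil4gK\lambda^{-c}\rceil\le5bK\lambda^{-c}$. The Nash-routing has $C\ge K$, and Lemma II.1 with $k=1$ completes the proof. ∎

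## V. Price of Stability

A large price of anarchy leaves open the hope that some other equilibrium is good. We now rule this out.

### A. Pure Equilibria

We describe the next example for a general positive nondecreasing function $f$. A *low* player pays $f(C_e)$ on each of its edges, and a *high* player pays $f(C_e)^r$. The choice $f(x)=a^x$ gives an $\{a,b\}$-game.

The line game $\mathcal R(K,m)$ has single edges $e_1,\dots,e_K$ and a further interval $D$, divided into $K^2$ *segments* of $m$ edges. For each $j\le K$ it has:

- $K$ low players, each choosing between $e_j$ and a segment of its own;
- one high player, choosing between $e_j$ and all of $D$.

Placing the low players on their segments and the high players on their single edges gives $C^*=1$. By Lemma II.1, the game is realized with at most $K+K^2m+8(K^2+K)\le18K^2m$ edges.

**Lemma V.1.** *If $m^{r-1}\ge K^2$, then $\mathcal R(K,m)$ has a Nash-routing with $C\ge K$. If $f(x)=a^x$ and $m^{r-1}>b^2K^2$, then every Nash-routing has $C\ge K$.*

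*Proof:* Let $x$ be the largest integer in $\{1,\dots,K\}$ with $K^2m\,f(x)^r\le f(K+1)^r$, or $x=0$ if there is none. Put $x$ high players on $D$ and all other players on their single edges. Then $C\ge K$, and the high players are stable by the choice of $x$.

A low player pays at most $f(K+1)$ and would pay $mf(x+1)$ on its segment. If $x=K$, it is clearly stable. If $x<K$, it is stable because

$$f(K+1)^r<K^2m\,f(x+1)^r\le\big(mf(x+1)\big)^r.$$

For the second claim, suppose that a Nash-routing has $C<K$. Let $x<K$ be the number of high players on $D$. Some high player uses its edge $e_j$, which has congestion $y<K$. Hence one of the $K$ low players of index $j$ is on its segment. The stability of these two players gives

$$m\,a^{x+1}\le a^{y+1},\qquad b^y\le K^2m\,b^{x+2}.$$

Therefore $m^r\le b^{y-x}\le b^2K^2m$, a contradiction. ∎

**Theorem V.2.**

1. *For every $K\ge1$ there is an $\{a,b\}$-game with at most $36(bK)^{1/\mu}$ edges that has a Nash-routing and satisfies $PoS\ge K$.*
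2. *For every $r>1$ and $n\ge36$ there is a game with low and high players and at most $n$ edges that has $PoA\ge n^\mu/12$ for every positive nondecreasing $f$.*

*Proof:* For part 1, apply Lemma V.1 with $m=\lfloor(bK)^{2/(r-1)}\rfloor+1$.

For part 2, take $K=\lfloor(n/36)^\mu\rfloor$ and $m=\lceil K^{2/(r-1)}\rceil$. There are at most $36K^{1/\mu}\le n$ edges, and $K\ge n^\mu/12$ because $\mu<1/2$. ∎

Part 1 matches Theorem IV.4, although only $K$ of the $K^2+K$ players use base $b$. Part 2 and Theorem IV.3 have explicit constants, so they also tell us how closely the players must agree. For $a=2$ and $b=2^{1+\delta}$ with $0<\delta\le1$, we have $\mu\ge\delta/4$ and $c\le\delta/2$. This gives:

**Corollary V.3.** *Let $0<\delta\le1$ and $n\ge36$. Among $[2,2^{1+\delta}]$-games with at most $n$ edges that have Nash-routings, the worst $PoA$ lies between $n^{\delta/4}/12$ and $4n^{\delta/2}+\log_2n$. For $\delta=\delta(n)$, it is polylogarithmic in $n$ if and only if $\delta=O(\log\log n/\log n)$.*

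### B. Mixed Equilibria

Randomness gives the players a second thing to disagree about. To a player with base $z$, a user that is present with probability $x$ counts as $\log_z(1+(z-1)x)$ units of congestion, and this grows with $z$.

**Lemma V.4.** *There is $\varepsilon=\varepsilon(a,b)>0$ such that, for all $x\in[0,1/2]$,*

$$\log_b(1+(b-1)x)\ge(1+\varepsilon)\log_a(1+(a-1)x).$$

*Proof:* Let $\xi$ be a Bernoulli variable with mean $x\in(0,1/2]$. Strict convexity gives $\mathbb E[b^\xi]>(\mathbb E[a^\xi])^r$, so the ratio of the two logarithms exceeds 1. As $x\to0$, the ratio tends to $\frac{(b-1)/\ln b}{(a-1)/\ln a}>1$. It therefore extends to a continuous function on $[0,1/2]$ whose minimum exceeds 1. ∎

This disagreement grows in proportion to the load. Our construction uses the gadget to force base-$a$ players to load one region $R$ at random. Base-$b$ players find $R$ too risky and load a second region $D$, almost all of them deterministically. That in turn sends more base-$a$ players into $R$.

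**The game.** Fix an integer $\Lambda\ge4$ with

$$(1+1/\Lambda)(1+2/\Lambda)<1+\varepsilon. \tag{6}$$

Let $M\ge8$ be an integer constant chosen below, and let $n>M$. The line has two parts. The part $R$ consists of edges $e_1,\dots,e_{\Lambda n}$. The part $D$ consists of consecutive *cells* $D_1,\dots,D_{\Lambda n}$, each with $w=2(\kappa_0+\kappa_1)$ edges. For each $j=1,\dots,n$:

- Cell $D_j$ holds a copy of the gadget. Strategy 1 of its leader, called *leader $j$*, additionally contains $e_1,\dots,e_{\Lambda j}$.
- *Loader $j$* has base $b$. Its *long* strategy is $D_1\cup\dots\cup D_{\Lambda j}$. If $j>M$, it also has the *short* strategy $\{e_j\}$.

If all leaders play 0 and all loaders with $j>M$ play short, the congestion is at most $M+3$. Thus $C^*\le M+3$. There are $5n$ players, and each strategy has at most two intervals, so Lemma II.1 gives $|E|=O(n)$.

**Expected costs.** Fix any mixed equilibrium. Let $x_j$ be the probability that leader $j$ plays 1, and let $y_j$ be the probability that loader $j$ plays long. Define

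$$X_i(z)=\prod_{i/\Lambda\le j\le n}\big(1+(z-1)x_j\big),\qquad Y_i(z)=\prod_{i/\Lambda\le j\le n}\big(1+(z-1)y_j\big).$$

By independence, $X_i(z)$ is the expectation of $z$ raised to the number of leaders on $e_i$. Likewise, $Y_i(z)$ is the expectation of $z$ raised to the number of loaders on $D_i$. Every factor lies in $[1,z]$, so

$$X_i(z)\ge z^{-i/\Lambda}X_1(z),\qquad Y_i(z)\ge z^{-i/\Lambda}Y_1(z). \tag{7}$$

Let $A_j>0$ be the expected amount that leader $j$ pays on $R$ if it plays 1. Let $B_j$ be the expected cost of loader $j$ if it plays long. An edge of $R$ carries at most one loader, and an edge of $D$ carries at most three gadget players. Hence

$$A_j\le\Lambda j\,a^2X_1(a),\qquad B_j\le w\Lambda j\,b^4Y_1(b). \tag{8}$$

We also have

$$A_j\le aA_k,\qquad B_j\le bB_k\qquad\text{for } j<k. \tag{9}$$

To see this, take an edge of $R$ in strategy 1 of leader $j$. It also lies in strategy 1 of leader $k$. If $W$ counts its users other than these two, the edge contributes at most $\mathbb E[a^{W+2}]$ to $A_j$ and at least $\mathbb E[a^{W+1}]$ to $A_k$. The argument for loaders is the same.

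**Lemma V.5.** *For every $j\le n$:*

1. *$x_j\le1/2$.*
2. *If $x_j<1/2$, then $A_j\ge\eta Y_j(a)$. If $x_j>0$, then $A_j\le\eta Y_j(a)$.*
3. *Suppose $j>M$. If $y_j<1$, then $B_j\ge bX_j(b)$. If $y_j>0$, then $B_j\le bX_j(b)$.*

*Proof:* All edges of $D_j$ carry the same loaders, and these act independently of the gadget. They therefore multiply the leader's expected costs in $D_j$ by $Y_j(a)$, and the partner's by $Y_j(b)$. We can thus apply Lemma III.1.

If $x_j>1/2$, the partner's only best response is 0. Against it the leader's only best response is 0, a contradiction. This proves part 1.

Compared with strategy 0, strategy 1 saves the leader at most $\eta Y_j(a)$ in $D_j$ and costs it $A_j$ in $R$. This proves the second half of part 2. If $x_j<1/2$, the partner plays 1, so the saving is exactly $\eta Y_j(a)$. Since the leader then plays 0 with positive probability, the first half follows.

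Part 3 holds because the short strategy of loader $j$ has expected cost $bX_j(b)$. ∎

The next lemma shows that the feedback between the two regions cannot stop until one group of players is exhausted.

**Lemma V.6.** *If $M$ is large enough in terms of $a$ and $b$, then $x_j=1/2$ for all $j$, or $y_j=1$ for all $j$.*

*Proof:* Suppose not. Let $s$ be the least index with $x_s<1/2$, and let $t$ be the least index with $y_t<1$. Then $t>M$. In this proof, hidden constants do not depend on $M$, on $n$ or on the equilibrium.

Put $h=\log_aX_1(a)$. Each index $j<s$ contributes a factor $(1+a)/2\ge\sqrt a$ to $X_1(a)$, so $s\le2h+1$. Similarly, $Y_1(a)\ge a^{t-1}$. By (7), Lemma V.5 and (8),

$$\eta\,a^{t-1-s/\Lambda}\le\eta Y_s(a)\le A_s\le\Lambda s\,a^{h+2}.$$

Taking logarithms,

$$t\le h+s/\Lambda+\log_as+O(1). \tag{10}$$

*Step 1: $s>t/2$.* Suppose that $s\le t/2$, and let $j=\lceil s/\Lambda\rceil$. Then $j+1<t$, so $y_j=y_{j+1}=1$.

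Consider any $k>\Lambda(j+1)$. The factors with indices $j$ and $j+1$ occur in $Y_s(a)$ but not in $Y_k(a)$, so $Y_s(a)\ge a^2Y_k(a)$. If $x_k>0$, Lemma V.5 and (9) would give

$$\eta Y_s(a)\le A_s\le aA_k\le a\eta Y_k(a),$$

which is impossible. Hence $x_k=0$ for all such $k$, and $h\le\Lambda(j+1)\le s+2\Lambda$. Now (10) gives $t\le5t/8+\log_at+O(1)$, which is false for $t>M$ when $M$ is large.

*Step 2: $Y_1(b)\le b^{t+2\Lambda}$.* Let $j=\lceil t/\Lambda\rceil$. By Step 1, $j+1\le t/4+2\le t/2<s$, so $x_j=x_{j+1}=1/2$.

For any $k>\Lambda(j+1)$ we therefore have

$$X_t(b)\ge\Big(\frac{1+b}{2}\Big)^2X_k(b)>bX_k(b).$$

Such an index satisfies $k>t>M$. If $y_k>0$, Lemma V.5 and (9) would give

$$bX_t(b)\le B_t\le bB_k\le b^2X_k(b),$$

which is impossible. So at most $\Lambda(j+1)\le t+2\Lambda$ factors of $Y_1(b)$ differ from 1, and each is at most $b$.

*Step 3: the contradiction.* Since all $x_j\le1/2$, Lemma V.4 gives $X_1(b)\ge b^{(1+\varepsilon)h}$. By (7), Lemma V.5, (8) and Step 2,

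$$b^{\,1+(1+\varepsilon)h-t/\Lambda}\le bX_t(b)\le B_t\le w\Lambda t\,b^{\,t+2\Lambda+4}.$$

Taking logarithms,

$$(1+\varepsilon)h\le(1+1/\Lambda)\,t+O(\log t). \tag{11}$$

In particular, $s\le2h+1=O(t)$. Substituting into (10) gives $t\le(1+2/\Lambda)h+O(\log t)$. Together with (11),

$$t\le\frac{(1+1/\Lambda)(1+2/\Lambda)}{1+\varepsilon}\,t+O(\log t).$$

By (6), this is false for $t>M$ when $M$ is large. ∎

**Theorem V.7.** *For all $1<a<b$ there is a constant $M$ with the following property. For every $n>M$ there is an $\{a,b\}$-game with $O(n)$ edges, at most two paths per player and $C^*\le M+3$, in which every mixed equilibrium has $\mathbb E[C]\ge n/2$. Consequently, for mixed equilibria of $\{a,b\}$-games, the worst-case price of stability and price of anarchy are both $\Theta(|E|)$.*

*Proof:* Apply Lemma V.6. If all $x_j=1/2$, then edge $e_1$ has expected congestion at least $n/2$. If all $y_j=1$, then the edges of $D_1$ have congestion at least $n$. The matching upper bound is (1). ∎

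## VI. Conclusions

The efficiency of exponential bottleneck games depends on the players sharing their base. With two fixed distinct bases, the worst-case inefficiency of pure equilibria is $\Theta(|E|^\mu)$. For mixed equilibria it is $\Theta(|E|)$, however close the bases are. Both statements hold even for the best equilibrium.

Three questions remain open.

1. Our lower bounds on the price of stability use restricted strategy sets. Do they persist when every path of an undirected graph is allowed?
2. The constants in Theorem V.7 deteriorate as $b$ approaches $a$. What is the analogue of Corollary V.3 for mixed equilibria?
3. Theorem V.2 concerns a single cost function applied to all edges. Can edge-specific cost functions restore a polylogarithmic bound when the players' exponents are unknown?
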